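\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}

\title{A short convergence proof for iterative approximations of periodic trajectories of nonlinear systems with a dominant linear part}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boundary value problems for the system $\dot x=Ax+g(x)+u(t)$ with a bounded measurable input are studied in the case where the linear problem is uniquely solvable and the Jacobian of $g$ is sufficiently small. Zuyev and Benner proved that the classical and modified Newton schemes converge to a periodic solution under explicit bounds on $g'$, $g''$, the input, and the initial approximation. We give a short proof of their theorem, with the same assumptions and constants. The classical convolution formula for periodic solutions shows that these assumptions already make the underlying integral operator a contraction. Existence and local uniqueness follow at once, and a single error inequality then covers both schemes. Neither the variational equation nor the Newton--Kantorovich theorem is needed. Their theorem on simple iteration under affine boundary conditions, with uniqueness in a closed convex invariant set, is derived along the way.
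\end{abstract}

\noindent\textbf{Novelty statement.} Under the assumptions of \cite[Theorem~3.4]{ZB}, the paper provides:
\begin{itemize}
\item The contraction property of the integral operator in the supremum norm
\item A convergence proof based only on Banach's fixed point theorem and the Neumann series
\item Smaller error bounds for both Newton schemes, and uniqueness in the entire admissible ball
\end{itemize}

\section{Introduction}

Periodic trajectories generated by discontinuous inputs arise in optimal control, for instance in the bang-bang operation of chemical reactors~\cite{ZSB}. Their computation leads to the problem
\begin{gather}
\dot x(t)=Ax(t)+g(x(t))+u(t),\quad x(t)\in D,\quad t\in[0,\tau],\label{sys}\\
x(\tau)=x(0).\label{per}
\end{gather}
Here $D\subset\R^n$ is a domain with $0\in D$, $A\in\R^{n\times n}$, $g\in C^1(D;\R^n)$, and $u\in L^\infty([0,\tau];\R^n)$. A solution is an absolutely continuous function that satisfies~\eqref{sys} almost everywhere. For the periodic problem, the linear part is assumed to be nonresonant:
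\begin{equation}\tag{A1}
\det(e^{-\tau A}-I)\ne0 .
\end{equation}

Switched systems with a small parameter were treated in~\cite{BCZ}. For measurable inputs, Zuyev and Benner~\cite{ZB} established two convergence theorems. The first, \cite[Theorem~2.1]{ZB}, concerns simple iteration of an integral operator $\cF$ under affine boundary conditions. The second, \cite[Theorem~3.4]{ZB}, concerns the classical and modified Newton schemes for the periodic problem, written as $P(x):=\cF(x)-x=0$, and accounts for most of the analysis in that paper. The later work~\cite{ZB26} uses Lie-algebraic and incremental stability methods under different assumptions. We are not aware of other proofs of the two theorems.

The proof of the second theorem in~\cite{ZB} has two stages. First, $P'(x)$ is inverted explicitly by means of the fundamental matrix of the variational equation and an auxiliary matrix for the boundary condition, and the inverse is estimated with Gr\"onwall's inequality. Then $P''$ is bounded, and the Newton--Kantorovich theorem~\cite[Ch.~XVIII]{KA} supplies existence, uniqueness, and the rates. Streamlined proofs of that theorem, such as~\cite{Ortega,FS}, rely on scalar majorants and would not affect the first stage.

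The main purpose of this paper is to prove \cite[Theorem~3.4]{ZB} without either stage. In~\cite{ZB}, the periodicity condition determines $x(0)$, and this value is then propagated to time~$t$. But a periodic problem has no distinguished initial time, so the formula for $x(0)$ can be applied at every~$t$. The resulting Lipschitz constant of $\cF$ does not exceed the number $S$ that is assumed in~\cite{ZB} to be less than one. Thus $\cF$ is a contraction, $P'(x)$ is inverted by a geometric series, and the solution is known to exist before Newton's method is considered. It only remains to estimate the distance from the iterates to this solution.

The tools are classical. The shifted formula~\eqref{shift} and its use with the contraction principle can be found in Hale's book~\cite[Ch.~IV]{Hale}. A periodic Green's function also underlies the Picard and Newton iterations of~\cite{JBH}. The error inequality~\eqref{step} is the usual one from the local theory of Newton's method~\cite[Ch.~10]{OR}, and the idea of evaluating the derivative at an arbitrary point, so as to cover both schemes, appears in~\cite{Bartle}. The rate $(h/2)^{2^k-1}$ under a uniform bound on the inverse derivative is known from Mysovskikh's theorem~\cite[\S12.4]{OR}. Our contribution is the observation that the assumptions of~\cite{ZB} imply contractivity, with constants that fit their statement (Lemma~\ref{lem:contr}). Apart from calculus, Banach's fixed point theorem, and the Neumann series, everything that we use is proved below.

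Section~\ref{sec:simple} introduces $\cF$ and proves the theorem on simple iteration. The gain there is small: the contraction argument is that of~\cite{ZB}, with the differentiation in function space removed. Section~\ref{sec:newton} contains three short lemmas and the theorem on Newton's method, which is deduced from them in the Appendix. An example in Section~\ref{sec:example} explains how uniqueness in the first theorem must be understood, and Section~\ref{sec:conc} concludes the paper.

\emph{Notations.} Vectors carry the Euclidean norm, and matrices and linear operators carry the induced norms. For functions of $t$, the symbol $\|\cdot\|$ denotes the essential supremum norm. We put $X=C([0,\tau];\R^n)$ and $X_E=C([0,\tau];E)$ for $E\subset\R^n$; the set $X_D$ is open in $X$. Closed balls in $X$ are written as $\overline B_r(x)$. For $x\in X_D$, the compositions $g\circ x$ and $g'\circ x$ are abbreviated to $g(x)$ and $g'(x)$.

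\section{Simple iteration method}\label{sec:simple}

Let $\cB:X\to\R^n$ be bounded and linear, let $\beta\in\R^n$, and replace~\eqref{per} with
\begin{equation}\label{bc}
\cB(x)=\beta .
\end{equation}
Define the matrix $\cB_\tau$ by $\cB_\tau\xi=\cB(e^{tA}\xi)$ for $\xi\in\R^n$, and let $\|\cB\|_0$ be the norm of $\cB$ on $\{x\in X\mid x(0)=0\}$. If $\det\cB_\tau\ne0$, we define linear operators $V,G:L^\infty([0,\tau];\R^n)\to X$ by
\[
(Vf)(t)=\int_0^te^{(t-s)A}f(s)\,ds,\qquad (Gf)(t)=(Vf)(t)-e^{tA}\cB_\tau^{-1}\cB(Vf).
\]
The solutions of $\dot x=Ax+f$ are the functions $e^{tA}c+Vf$, and such a function satisfies~\eqref{bc} exactly when $c=\cB_\tau^{-1}(\beta-\cB(Vf))$. Hence the solutions of~\eqref{sys},~\eqref{bc} are precisely the fixed points of
\begin{equation}\label{F}
\cF:X_D\to X,\qquad \cF(x)=e^{tA}\cB_\tau^{-1}\beta+G\bigl(g(x)+u\bigr).
\end{equation}
This is the operator of~\cite{ZB}. As there, we assume that constants $L\ge0$, $M\ge1$, $\omega>0$ satisfy
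\begin{equation}\tag{A2}
\|g'(\xi)\|\le L\quad(\xi\in D),\qquad \|e^{tA}\|\le Me^{\omega|t|}\quad(|t|\le\tau),
\end{equation}
and we abbreviate
\[
\mu=\int_0^\tau Me^{\omega s}\,ds=\frac{M(e^{\omega\tau}-1)}{\omega}.
\]
Since $g$ is $L$-Lipschitz on every segment in $D$, formula~\eqref{F} gives
\begin{equation}\label{lip}
\|\cF(x)-\cF(z)\|\le L\|G\|\,\|x-z\|\quad\text{for $x,z$ in any convex subset of $X_D$.}
\end{equation}

\begin{theorem}[{\cite[Theorem~2.1]{ZB}}]\label{thm:simple}
Let $\det\cB_\tau\ne0$, let {\rm(A2)} hold, and let $D'\subset D$ be a closed convex domain. Suppose that
\begin{gather}
\cF(X_{D'})\subset X_{D'},\tag{A3}\\
L\mu\bigl(1+Me^{\omega\tau}\|\cB_\tau^{-1}\|\,\|\cB\|_0\bigr)<1.\tag{A4}
\end{gather}
Then problem~\eqref{sys},~\eqref{bc} has exactly one solution $x^*$ in $X_{D'}$, and the iterates $x^{(k)}=\cF(x^{(k-1)})$ converge to $x^*$ for every $x^{(0)}\in X_{D'}$. If $D$ is convex, there is no other solution in $X_D$.
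\end{theorem}

\begin{proof}
We have $\|Vf\|\le\mu\|f\|$ and $(Vf)(0)=0$, so $L\|G\|$ is at most the left-hand side of (A4). By~\eqref{lip} and (A3), $\cF$ is a contraction of the closed convex set $X_{D'}$ into itself, and Banach's theorem applies. If $D$ is convex, then~\eqref{lip} excludes a second fixed point in $X_D$.
\end{proof}

\begin{remark}
The statement in~\cite{ZB} does not name the class in which $x^*$ is unique. The proof given there yields uniqueness in $X_{D'}$. For nonconvex $D$, uniqueness in $X_D$ can fail; see Section~\ref{sec:example}.
\end{remark}

\section{Newton's method}\label{sec:newton}

From now on, $\cB(x)=x(\tau)-x(0)$ and $\beta=0$. The matrix $\cB_\tau=e^{\tau A}-I$ is nonsingular under (A1), and $Gf$ is the solution of $\dot x=Ax+f$ with $x(\tau)=x(0)$. For $x,y\in X_D$ and $v\in X$, put
\[
P(x)=\cF(x)-x=G\bigl(g(x)+u\bigr)-x,\qquad P'(y)v=G\bigl(g'(y)v\bigr)-v.
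\]
Lemma~\ref{lem:rem} will confirm that $P'(y)$ is the Fr\'echet derivative of $P$. The modified and classical Newton sequences start from the same function $\tilde x^{(0)}=x^{(0)}$ and are given, respectively, by
\begin{align}
x^{(k+1)}&=x^{(k)}-[P'(x^{(0)})]^{-1}P(x^{(k)}),\label{mod}\\
\tilde x^{(k+1)}&=\tilde x^{(k)}-[P'(\tilde x^{(k)})]^{-1}P(\tilde x^{(k)}).\label{cla}
\end{align}
Let $R_\tau=\|(e^{-\tau A}-I)^{-1}\|$. Periodicity improves the bound on $G$ used in Section~\ref{sec:simple}.

\begin{lemma}\label{lem:G}
Under assumptions {\rm(A1)} and {\rm(A2)}, $\|G\|\le\mu R_\tau$.
\end{lemma}

\begin{proof}
Extend $f$ and $x=Gf$ to $\R$ with period $\tau$. Then $x$ is locally absolutely continuous and, for each $t$, we have $\frac{d}{ds}\bigl(e^{-sA}x(t+s)\bigr)=e^{-sA}f(t+s)$ for almost all $s$. Integrating over $[0,\tau]$ and using $x(t+\tau)=x(t)$, we obtain
\begin{equation}\label{shift}
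x(t)=(e^{-\tau A}-I)^{-1}\int_0^\tau e^{-sA}f(t+s)\,ds .
\end{equation}
Hence $\|x(t)\|\le R_\tau\mu\|f\|$.
\end{proof}

For Newton's method, conditions (A3) and (A4) are not imposed. The smallness assumption of~\cite{ZB} is instead
\begin{equation}\tag{A5}
S:=\sqrt n\,MLR_\tau\int_0^\tau e^{(\|A\|+L+\omega)s}\,ds<1 .
\end{equation}
With $q=L\mu R_\tau$ and $\phi=\sqrt n\,e^{(\|A\|+L)\tau}$, the constant $\rho_1$ of \cite[(3.12)]{ZB} factors as
\[
\rho_1=\Bigl(1+\frac{q\phi}{1-S}\Bigr)\Bigl(1+\frac{L\phi(\phi-\sqrt n)}{\|A\|+L}\Bigr).
\]
Note that $A\ne0$ by (A1).

\begin{lemma}\label{lem:contr}
Let {\rm(A1)}, {\rm(A2)}, and {\rm(A5)} hold. Then $q<1$, the operator $\cF$ is $q$-Lipschitz on every convex subset of $X_D$, and $P'(y)$ is invertible for every $y\in X_D$, with
\[
\|[P'(y)]^{-1}\|\le\frac1{1-q}\le\rho_1 .
\]
\end{lemma}

\begin{proof}
Comparing the integrands gives $q=MLR_\tau\int_0^\tau e^{\omega s}ds\le S<1$. By Lemma~\ref{lem:G}, $L\|G\|\le q$, so the Lipschitz bound follows from~\eqref{lip}. For the same reason, the operator $v\mapsto G(g'(y)v)$ has norm at most $q$. The Neumann series therefore inverts $P'(y)$, and since $\phi\ge\sqrt n\ge1$,
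\[
\|[P'(y)]^{-1}\|\le\frac1{1-q}=1+\frac q{1-q}\le1+\frac{q\phi}{1-S}\le\rho_1.\qedhere
\]
\end{proof}

The last assumption bounds the Hessian matrices of the components of $g$:
\begin{equation}\tag{A6}
g\in C^2(D;\R^n),\qquad \|\nabla^2g_i(\xi)\|\le\bar H\quad(\xi\in D,\ i=1,\dots,n).
\end{equation}
With $\nu=\mu(1+MR_\tau e^{\omega\tau})$, the remaining constants of \cite[(3.14),~(3.15)]{ZB} are
\[
\rho_0=\|x^{(0)}\|+\nu\bigl(\|u\|+\|g(x^{(0)})\|\bigr),\qquad \rho_2=\sqrt n\,\bar H\nu .
\]
Lemma~\ref{lem:G} gives $\|G\|\le\nu$, and thus $\|P(x^{(0)})\|\le\rho_0$.

\begin{lemma}\label{lem:rem}
Let {\rm(A1)}, {\rm(A2)}, and {\rm(A6)} hold, and let $x,y,z$ lie in a convex subset of $X_D$. Then
\[
\|P(x)-P(z)-P'(y)(x-z)\|\le\frac{\rho_2}2\bigl(\|x-y\|+\|z-y\|\bigr)\|x-z\| .
\]
In particular, taking $z=y$ shows that $P'(y)$ is the Fr\'echet derivative of $P$ at $y$.
\end{lemma}

\begin{proof}
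The function inside the norm on the left equals
\[
G\Bigl(\int_0^1\bigl[g'(\lambda x+(1-\lambda)z)-g'(y)\bigr](x-z)\,d\lambda\Bigr).
\]
Each of the $n$ rows of $g'$ is $\bar H$-Lipschitz on segments in $D$. Hence the matrix in square brackets has norm at most $\sqrt n\,\bar H\bigl(\lambda\|x-y\|+(1-\lambda)\|z-y\|\bigr)$ at every $t$. Integrate in $\lambda$ and use $\|G\|\le\nu$.
\end{proof}

The main theorem can now be stated.

\begin{theorem}[{cf.\ \cite[Theorem~3.4]{ZB}}]\label{thm:newton}
Let {\rm(A1)}, {\rm(A2)}, {\rm(A5)}, and {\rm(A6)} hold. Let $u\in L^\infty([0,\tau];\R^n)$, and let $x^{(0)}\in X_D$ and $r>0$ satisfy $\overline B_r(x^{(0)})\subset X_D$. Put $\eta=\rho_0\rho_1$, and suppose that
\[
h:=\rho_0\rho_1^2\rho_2\le\frac12,\qquad r_0:=\frac{1-\sqrt{1-2h}}{h}\,\eta\le r .
\]
Then $P$ has exactly one zero $x^*$ in $\overline B_r(x^{(0)})$, and $\|x^*-x^{(0)}\|\le\eta\le r_0$. The sequences~\eqref{mod} and~\eqref{cla} are well defined and converge to $x^*$. For $k=0,1,\dots$,
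\begin{align}
\|\tilde x^{(k)}-x^*\|&\le(h/2)^{2^k-1}\eta\le2^{1-k}(2h)^{2^k-1}\eta,\label{rate1}\\
\|x^{(k)}-x^*\|&\le(h+h^2/4)^k\eta\le r_0\bigl(1-\sqrt{1-2h}\bigr)^k.\label{rate2}
\end{align}
If $h=0$, we use the limiting value $r_0=\eta$ and the convention $0^0=1$.
\end{theorem}

The Appendix derives this theorem from Lemmas~\ref{lem:contr} and~\ref{lem:rem}.

\begin{remark}
Theorem~\ref{thm:newton} contains every assertion of \cite[Theorem~3.4]{ZB}. The rightmost expressions in~\eqref{rate1} and~\eqref{rate2} are the bounds \cite[(3.18),~(3.19)]{ZB}. The uniqueness sets given there, for $h<\frac12$ and for $h=\frac12$, both lie in $\overline B_r(x^{(0)})$. At $h=\frac12$, the bounds of~\cite{ZB} equal $2^{1-k}\eta$ and $2\eta$, whereas the middle expressions equal $4^{1-2^k}\eta$ and $(9/16)^k\eta$.
\end{remark}

\section{A planar system with two periodic solutions}\label{sec:example}

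The following example, which is not used in the proofs, shows that the last assertion of Theorem~\ref{thm:simple} can fail for nonconvex $D$. Consider~\eqref{sys}--\eqref{per} with $n=2$, $A=-I$, $u=0$, and $\tau=M=\omega=1$ in the slit plane
\[
D=\R^2\setminus\bigl([-N,N]\times\{1\}\bigr),\qquad N>0 .
\]
Fix $\psi\in C^1(\R)$ with support in $[-1,1]$ and $\psi(0)=1$, and let $p=(0,2)^\top$. Define $g(\xi)=\psi(\xi_1/N)\,p$ for $\xi_2>1$, and $g(\xi)=0$ elsewhere in $D$. Then $g\in C^1(D;\R^2)$, and (A2) holds with $L=2\max|\psi'|/N$. The matrix $\cB_\tau=(e^{-1}-1)I$ is nonsingular, and (A4) holds for large $N$. If $D'$ is the closed disk of radius $\frac12$ about the origin, then $\cF=0$ on $X_{D'}$, so (A3) holds too. Nevertheless, both $x\equiv0$ and $x\equiv p$ are periodic solutions in $D$.

\section{Conclusions and future work}\label{sec:conc}

Under (A1) and (A2), condition (A5) makes $\cF$ a contraction on convex subsets of $X_D$. This reduces the theorem of Zuyev and Benner on Newton's method to Banach's theorem and one error inequality. The explicit formula for $[P'(x)]^{-1}$ in~\cite{ZB} remains useful for computations, but the convergence proof does not depend on it.

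The argument uses (A5) and the definitions of the $\rho_i$ only through the inequalities
\[
q<1,\qquad \rho_0\ge\|P(x^{(0)})\|,\qquad \rho_1\ge(1-q)^{-1},\qquad \rho_2\ge\sqrt n\,\bar H\,\|G\| .
\]
Theorem~\ref{thm:newton} therefore remains valid if (A5) is weakened to $L\mu R_\tau<1$ and the $\rho_i$ are any numbers with these properties. Whether these less conservative conditions can be verified for the reactor model of~\cite{ZB} is left for future study.

\appendix
\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:newton}]
Put $\Omega=\overline B_r(x^{(0)})$ and $\theta=1-\sqrt{1-2h}$. The identity $\theta=h+\theta^2/2$ gives $\theta\ge h$, and hence
\begin{equation}\label{theta}
\theta\ge h+h^2/2,\qquad r\ge r_0\ge(1+h/2)\eta .
\end{equation}

\emph{Existence and uniqueness.} By Lemma~\ref{lem:contr}, $\cF$ is $q$-Lipschitz on $\Omega$ with $q<1$, so it has at most one fixed point there. The same lemma gives $\rho_0\le(1-q)\eta$. Thus, for $x\in\overline B_\eta(x^{(0)})\subset\Omega$,
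\[
\|\cF(x)-x^{(0)}\|\le\|\cF(x)-\cF(x^{(0)})\|+\|P(x^{(0)})\|\le q\eta+\rho_0\le\eta .
\]
Banach's theorem provides a fixed point $x^*\in\overline B_\eta(x^{(0)})$.

\emph{One Newton step.} For $x,y\in\Omega$, let $x^+=x-[P'(y)]^{-1}P(x)$. Since $P(x^*)=0$,
\[
x^+-x^*=-[P'(y)]^{-1}\bigl(P(x)-P(x^*)-P'(y)(x-x^*)\bigr).
\]
Lemmas~\ref{lem:contr} and~\ref{lem:rem} yield
\begin{equation}\label{step}
\|x^+-x^*\|\le\frac{\rho_1\rho_2}2\bigl(\|x-y\|+\|x^*-y\|\bigr)\|x-x^*\| .
\end{equation}
Note that $\rho_1\rho_2\eta=h$, and that the ball $U=\overline B_{h\eta/2}(x^*)$ lies in $\Omega$ by~\eqref{theta}.

\emph{The classical scheme.} Suppose that $\tilde x^{(k)}\in\Omega$ and $\|\tilde x^{(k)}-x^*\|\le(h/2)^{2^k-1}\eta$, which is true for $k=0$. Then~\eqref{step} with $x=y=\tilde x^{(k)}$ gives
\[
\|\tilde x^{(k+1)}-x^*\|\le\frac{\rho_1\rho_2}2\|\tilde x^{(k)}-x^*\|^2\le(h/2)^{2^{k+1}-1}\eta\le h\eta/2 .
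\]
So $\tilde x^{(k+1)}\in U\subset\Omega$, and the first inequality in~\eqref{rate1} follows by induction. The second holds because $4^{1-2^k}\le2^{1-k}$.

\emph{The modified scheme.} We have $x^{(1)}=\tilde x^{(1)}\in U$. For $x\in U$ and $y=x^{(0)}$, the factor in front of $\|x-x^*\|$ in~\eqref{step} is at most
\[
\frac{\rho_1\rho_2}2\bigl((1+h/2)\eta+\eta\bigr)=h+\frac{h^2}4\le\frac9{16}.
\]
By induction, $x^{(k)}\in U$ and $\|x^{(k)}-x^*\|\le(h+h^2/4)^{k-1}h\eta/2$ for all $k\ge1$. Together with $\|x^{(0)}-x^*\|\le\eta$, this gives the first inequality in~\eqref{rate2}, and the second follows from~\eqref{theta}. Since $h/2\le1/4$ and $h+h^2/4\le9/16$, both sequences converge to $x^*$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ZB} A.~Zuyev and P.~Benner, Iterative approximations of periodic trajectories for nonlinear systems with discontinuous inputs, \emph{IEEE Control Systems Letters} 9 (2025), 985--990. Theorem and equation numbers refer to arXiv:2401.00310.

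\bibitem{ZSB} A.~Zuyev, A.~Seidel-Morgenstern, and P.~Benner, An isoperimetric optimal control problem for a non-isothermal chemical reactor with periodic inputs, \emph{Chemical Engineering Science} 161 (2017), 206--214.

\bibitem{BCZ} P.~Benner, S.~Chuiko, and A.~Zuyev, A periodic boundary value problem with switchings under nonlinear perturbations, \emph{Boundary Value Problems} 2023, Article~50.

\bibitem{ZB26} A.~Zuyev and P.~Benner, Periodic solutions of nonlinear control systems with switching: a Lie-algebraic and contraction approach, arXiv:2603.20935, 2026.

\bibitem{KA} L.~V.~Kantorovich and G.~P.~Akilov, \emph{Functional Analysis}, 2nd ed., Pergamon Press, 1982.

\bibitem{Ortega} J.~M.~Ortega, The Newton--Kantorovich theorem, \emph{American Mathematical Monthly} 75 (1968), 658--660.

\bibitem{FS} O.~P.~Ferreira and B.~F.~Svaiter, Kantorovich's theorem on Newton's method, arXiv:1209.5704, 2012.

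\bibitem{Hale} J.~K.~Hale, \emph{Ordinary Differential Equations}, 2nd ed., Krieger, 1980.

\bibitem{JBH} S.~Jain, T.~Breunung, and G.~Haller, Fast computation of steady-state response for nonlinear vibrations of high-degree-of-freedom systems, arXiv:1810.10103, 2018.

\bibitem{OR} J.~M.~Ortega and W.~C.~Rheinboldt, \emph{Iterative Solution of Nonlinear Equations in Several Variables}, Academic Press, 1970.

\bibitem{Bartle} R.~G.~Bartle, Newton's method in Banach spaces, \emph{Proceedings of the American Mathematical Society} 6 (1955), 827--831.

\end{thebibliography}

\end{document}
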